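\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Nonlinear Schr\"odinger Bridges between Arbitrary Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Grau and Henry-Labord\`ere describe the Schr\"odinger bridge with a density-dependent running cost through a nonlinear Sinkhorn system, assuming that the associated forward-backward equations have a regular solution. We remove this assumption for local couplings that are bounded below, in every dimension and with no restriction on their growth in the density. For any two probability densities on $\R^d$, with no moment, entropy, positivity or regularity condition, the system has a solution that is positive and classical at all intermediate times. For monotone couplings the solution is unique, and it gives the optimal process whenever the optimal cost is finite. Under a growth condition met by all polynomials, a classical bridge joins any two probability measures, including empirical ones. The main tool is a Harnack inequality for the coupled potentials that does not depend on the marginals.
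\end{abstract}

\maketitle

\section{Introduction}

A Schr\"odinger bridge is the diffusion closest to Brownian motion, in relative entropy, among those joining two given laws. Its use in generative modeling rests on a factorization: the density of the bridge is a product of two potentials, and the drift is the logarithmic gradient of one of them.

Grau and Henry-Labord\`ere \cite{GHL} add a running cost that depends on the current law. The potentials then solve two coupled semilinear equations, whose boundary values obey a \emph{nonlinear Sinkhorn system}. Their main result \cite[Theorem 2.1]{GHL} is a verification theorem. Its assumption (A4) postulates a solution whose value function is $C^{1,2}$ up to the terminal time and has a Lipschitz gradient. As they note, the existence theory they invoke does not cover local couplings, such as the Gross-Pitaevskii coupling $F=\kappa m$. Moreover, by Girsanov's theorem (A4) forces the terminal density to be positive almost everywhere, so it fails for every compactly supported target.

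The difficulty is that the boundary values of the potentials are unknown. An upper bound on one potential requires a lower bound on the other. That lower bound requires an upper bound on the coupling, which depends on the product of the two. We break this circle with an interior estimate that uses only the fact that the total mass is at most one.

The paper has three main results.
\begin{enumerate}
\item The nonlinear Sinkhorn system has a classical solution for \emph{every} pair of probability densities, under a hard terminal constraint or a Kullback-Leibler penalty. The coupling may grow arbitrarily fast and need not be monotone.
\item For monotone couplings the solution is unique, even if every control has infinite cost. If some control has finite cost, the solution gives the unique optimal law.
\item For polynomial couplings, and somewhat beyond, a classical bridge exists between \emph{any} two probability measures.
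\end{enumerate}

\subsection{Related work}

\step{Linear Schr\"odinger systems.}
Without interaction, the system is solvable for arbitrary marginals. This goes back to Fortet \cite{Fortet}, Beurling \cite{Beurling} and Jamison \cite{Jamison}. Theorem~\ref{thm:main} is a nonlinear counterpart of their result. Truncating the unknown potentials, as we do in Section~\ref{sec:trunc}, is an idea of Fortet.

\step{Mean-field games and planning.}
With a hard constraint, our system is the viscous planning problem of mean-field game theory \cite{LL}. Lions \cite{Lions} obtained smooth solutions on the torus for a quadratic Hamiltonian and smooth positive marginals. Porretta \cite{Por14} proved existence and uniqueness of weak solutions on the torus for Hamiltonians of quadratic growth and regular positive marginals. When a bounded terminal cost is given instead, the Cole-Hopf transform and the maximum principle bound both potentials \cite{CLLP,Gueant}. The entropic formulation on $\R^d$ is developed in \cite{BCDN} for an initial law with finite entropy and second moment. For the first-order problem, weak solutions with rough densities are constructed in \cite{GMST,OPS}. A kinetic planning problem with a nonlocal interaction is solved in \cite{BDH} under moment and entropy conditions.

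\step{Singular marginals.}
The closest results that we know are one-dimensional. Lions and Souganidis \cite{LS} join two Dirac masses in the first-order problem with $F=m$. They use a viscous approximation in which one endpoint is relaxed, since a drift of finite energy cannot steer a diffusion to a point. Cardaliaguet, Munoz and Porretta \cite{CMP} treat the first-order problem with a power coupling and an initial Dirac mass. We keep both endpoints in the viscous problem and allow infinite energy, as for the Brownian bridge.

\step{Truncation and iteration methods.}
Testing an equation with bounded functions of its solution is standard for $L^1$ data \cite{BG}. Porretta \cite{Por15} combined such truncations with the Lasry-Lions monotonicity argument, and our uniqueness proof is of this type. The iteration in Appendix~\ref{app:harnack} is Moser's \cite{Moser}. It was applied to stationary first-order mean-field games in \cite{ADGU}. Here we run it on cylinders adapted to the size of the solution, where its constants do not depend on the growth of the coupling.

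\section{Semilinear Schr\"odinger bridges with local coupling}

Fix $d\ge1$, $T>0$, $c>0$ and $\lambda\in(0,\infty]$, and put $a:=1/(\lambda c)\ge0$. Let $X$ be the canonical process on $\Omega:=C([0,T];\R^d)$ and $p_t$ the heat kernel of $\frac12\Delta$. We write $R$ for the $\sigma$-finite law of Brownian motion started from Lebesgue measure. It is invariant under time reversal.

\subsection{Formulation}

The coupling is a function $F(t,x,s)$ on $[0,T]\times\R^d\times[0,\infty)$, and $\Phi(t,x,s):=\int_0^sF(t,x,r)\,\dd r$. We use three hypotheses. Only the first is assumed throughout.
\begin{itemize}
\item[(H1)] $F$ is locally H\"older continuous. There are $N\ge1$ and a continuous nondecreasing $\beta:[0,\infty)\to[0,\infty)$ such that
\[
\beta(s)-N\le F(t,x,s)\le N\big(\beta(s)+1+|x|^2\big).
\]
\item[(H2)] $F$ is nondecreasing in $s$.
\item[(H3)] $\int_0^1\log\big(1+\beta(r^{-d})\big)\,\dd r<\infty$.
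\end{itemize}

Controls are taken in the weak sense. A control consists of a filtered probability space, a Brownian motion $W$, an initial state $X^\alpha_0\sim\mu_0$, and a progressively measurable $\alpha$ with $\E\int_0^T|\alpha_t|^2\dd t<\infty$. Let $\dd X^\alpha_t=\alpha_t\,\dd t+\dd W_t$ and let $m^\alpha_t$ be the density of $X^\alpha_t$. The problem of \cite{GHL} is $P:=\inf_\alpha J(\alpha)$, where
\[
J(\alpha):=\E\int_0^T\frac{|\alpha_t|^2}{2c}\,\dd t+\int_0^T\!\!\int_{\R^d}\Phi\big(t,x,m^\alpha_t(x)\big)\,\dd x\,\dd t+\lambda\,\mathrm{KL}(m^\alpha_T\,\|\,\mu_T).
\]
For $\lambda=\infty$ the last term is the constraint $m^\alpha_T=\mu_T$.

We write $\psi(t,\cdot)$ for the potential denoted $\bar\varphi(T-t,\cdot)$ in \cite{GHL}. With $m:=\varphi\psi$, the equations are
\begin{equation}\label{eq:pde}
\partial_t\varphi+\tfrac12\Delta\varphi=c\,\varphi\,F(t,x,m),\qquad
-\partial_t\psi+\tfrac12\Delta\psi=c\,\psi\,F(t,x,m),
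\end{equation}
and the nonlinear Sinkhorn system is
\begin{equation}\label{eq:sink}
m_0=\mu_0,\qquad m_T=\mu_T\,\varphi_T^{-a}.
\end{equation}
Subscripts denote time slices, and $\mu_T\varphi_T^{-a}:=0$ where $\mu_T=0$.

\begin{definition}[Classical bridge]
A \emph{classical bridge} is a triple $(\varphi,\psi,\PP)$. Here $\varphi,\psi$ are positive $C^{1,2}$ solutions of \eqref{eq:pde} on $(0,T)\times\R^d$, and $\PP$ is a probability on $\Omega$ under which $X_t$ has density $m_t$ for $0<t<T$ and
\begin{equation}\label{eq:sde}
\dd X_t=\nabla\log\varphi(t,X_t)\,\dd t+\dd W_t
\end{equation}
on compact subintervals of $(0,T)$. It \emph{solves} \eqref{eq:sink} if $m_t$ has limits in $L^1$ as $t\to0$ and $t\to T$, and these satisfy \eqref{eq:sink}. When $a>0$, this includes the requirement that $\varphi_t$ converge in $\mu_T$-measure, as $t\to T$, to a function $\varphi_T$ with values in $(0,\infty)$.
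\end{definition}

\subsection{Main result}

\begin{theorem}[Semilinear bridge between arbitrary marginals]\label{thm:main}
Assume \textnormal{(H1)}. In \textnormal{(i)-(iii)}, let $\mu_0,\mu_T$ be any probability densities on $\R^d$ and let $\lambda\in(0,\infty]$.
\begin{enumerate}
\item[(i)] \emph{Existence.} There is a classical bridge solving \eqref{eq:sink}, with $m\in C([0,T];L^1)$. For $i\in\{0,T\}$, the functions $\varphi_t,\psi_t$ converge in $\mu_i$-measure, as $t\to i$, to positive finite limits $\varphi_i,\psi_i$ with product $m_i$. Setting $\psi_0=0$ on $\{\mu_0=0\}$ and $\varphi_T=0$ on $\{\mu_T=0\}$, we have
\begin{equation}\label{eq:factor}
\frac{\dd\PP}{\dd R}=\psi_0(X_0)\,\exp\Big(-c\int_0^TF\big(t,X_t,m_t(X_t)\big)\,\dd t\Big)\,\varphi_T(X_T).
\end{equation}
\item[(ii)] \emph{Uniqueness.} Under \textnormal{(H2)}, every classical bridge solving \eqref{eq:sink} equals $(k\varphi,\psi/k,\PP)$ for a constant $k>0$. If $\lambda<\infty$, then $k=1$.
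\item[(iii)] \emph{Optimality.} Assume \textnormal{(H2)} and $P<\infty$. Then $\alpha^*_t:=\nabla\log\varphi(t,X_t)$ is a control under $\PP$, and every control satisfies
\begin{equation}\label{eq:gap}
J(\alpha)\ge J(\alpha^*)+\frac1{2c}\,\E\int_0^T\big|\alpha_t-\nabla\log\varphi(t,X^\alpha_t)\big|^2\,\dd t .
\end{equation}
The state process of every optimal control has law $\PP$.
\item[(iv)] \emph{Singular marginals.} Under \textnormal{(H3)}, for any two Borel probability measures $\mu_0,\mu_T$ on $\R^d$ there is a classical bridge under which $X_0\sim\mu_0$ and $X_T\sim\mu_T$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}. It relies on the results of Sections~\ref{sec:harnack} and~\ref{sec:trunc}.

\begin{remark}[Admissible couplings]
Hypotheses (H1) and (H2) hold for $F=F_0(s)+V_0(t,x)$ whenever both terms are locally H\"older, $F_0$ is nondecreasing on $[0,\infty)$, and $-C\le V_0\le C(1+|x|^2)$. Hypotheses (H1) and (H3) hold for every polynomial in $s$ with bounded H\"older coefficients whose leading coefficient is bounded below by a positive constant. Polynomials are the couplings used in the branching algorithm of \cite{GHL}. More generally, (H3) holds if $\beta(s)\le C\exp(s^\gamma)$ with $\gamma<1/d$. All four parts apply to $F=\kappa m$ for all $\kappa>0$, $d$ and $T$. If $F$ is smooth for $s>0$, then $\varphi$ and $\psi$ are smooth for $0<t<T$ by the Schauder estimates.
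\end{remark}

\begin{remark}[Comparison with the verification theorem]
For these couplings, (i)-(iii) give the conclusion of \cite[Theorem 2.1]{GHL} without (A4) and without the boundedness and moment conditions on $\mu_0$. The only remaining condition is $P<\infty$, without which optimality has no content. Inequality \eqref{eq:gap} is the one obtained in \cite{GHL} under (A4). Taking the end marginals of \eqref{eq:factor} shows that $\varphi_0$ and $\psi_T$ are the Feynman-Kac propagations of $\varphi_T$ and $\psi_0$, as required there.
\end{remark}

\section{A Harnack inequality for the coupled potentials}\label{sec:harnack}

Replace $F$ by $c(F+N)$, the pair $(\varphi,\psi)$ by $(e^{-cN(T-t)}\varphi,\,e^{cN(T-t)}\psi)$, and $\lambda$ by $c\lambda$. This leaves $m$, $\varphi_T$, $a$ and the drift unchanged, and turns $J$ into $cJ+cNT$. After renaming $\beta$ and $N$, we may therefore assume from now on that
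\begin{equation}\label{eq:env}
c=1,\qquad 0\le\beta(s)\le F(t,x,s)\le N\big(\beta(s)+1+|x|^2\big).
\end{equation}
We use the notation
\[
u:=\log\varphi,\qquad z:=\log\psi,\qquad V:=F(t,x,m),\qquad A_{s,t}:=\int_s^tV(r,X_r)\,\dd r .
\]
The equations \eqref{eq:pde} give
\begin{equation}\label{eq:mfg}
\partial_tu+\tfrac12\Delta u+\tfrac12|\nabla u|^2=V,\qquad \partial_tm+\nabla\cdot(m\nabla u)=\tfrac12\Delta m .
\end{equation}
The standard facts (S1)-(S5) used below are listed in Appendix~\ref{app:facts}.

\subsection{Bounded pairs}

\begin{definition}[Bounded pair]
A \emph{bounded pair} consists of bounded measurable functions $\varphi,\psi\ge0$ on $[0,T]\times\R^d$ such that
\begin{equation}\label{eq:fk}
\varphi_t(x)=\E_R\big[e^{-A_{t,T}}\varphi_T(X_T)\,\big|\,X_t=x\big],\qquad
\psi_t(x)=\E_R\big[\psi_0(X_0)e^{-A_{0,t}}\,\big|\,X_t=x\big],
\end{equation}
and such that $\PP:=\psi_0(X_0)e^{-A_{0,T}}\varphi_T(X_T)\,R$ has mass $M\in(0,1]$.
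\end{definition}

This class is invariant under the rescaling $(\varphi,\psi)\mapsto(k\varphi,\psi/k)$. Time reversal exchanges $\varphi$ and $\psi$ and preserves \eqref{eq:env}. By \eqref{eq:fk},
\begin{equation}\label{eq:duhamel}
\varphi_t=p_{T-t}*\varphi_T-\int_t^Tp_{s-t}*(V_s\varphi_s)\,\dd s,\qquad 0\le V\varphi\le C(1+|x|^2).
\end{equation}
Hence $\varphi$ is locally H\"older on $[0,T)\times\R^d$, and $\varphi_t\to\varphi_T$ in $L^1_{\rm loc}$. It is positive for $t<T$ because $M>0$ and $A$ is finite on every path. The symmetric statements hold for $\psi$, and by (S5) the pair solves \eqref{eq:pde} classically for $0<t<T$.

By martingale convergence, $t\mapsto\varphi_t(X_t)$ is $R$-a.e.\ continuous on $[0,T]$. The Markov property gives
\begin{equation}\label{eq:restr}
\PP=\psi_s(X_s)\,e^{-A_{s,t}}\,\varphi_t(X_t)\,R\qquad\text{on }\sigma(X_r:s\le r\le t).
\end{equation}
Thus $\PP$ has marginals $m_t$, and $\PP/M$ solves \eqref{eq:sde} by Girsanov's theorem.

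Let $0<\varepsilon\le\frac12$. Call $\chi\in C^2(\R)$ an \emph{$\varepsilon$-truncation} if it is bounded, $0<\chi'\le1$ and $|\chi''|\le\varepsilon\chi'$. We extend it by continuity to $-\infty$. For a bounded pair, It\^o's formula under $\PP$ and (S4) yield
\begin{equation}\label{eq:energy}
\iint\chi'(u)\Big(V+\frac{1-\varepsilon}2|\nabla u|^2\Big)m\le\int\chi(u_T)\,m_T-\int\chi(u_0)\,m_0\le\operatorname{osc}\chi .
\end{equation}
Along any other process $\dd Y_t=b_t\,\dd t+\dd W_t$, the drift of $\chi(u(t,Y_t))$ is at most
\begin{equation}\label{eq:drift}
\chi'(u)\Big(V+\frac{|b|^2-|b-(1-\varepsilon)\nabla u|^2}{2(1-\varepsilon)}\Big)\le\chi'(u)\big(V+|b|^2\big).
\end{equation}

\subsection{Estimates independent of the marginals}

A function \emph{upcrosses} $[\ell,\ell']$ if it is at most $\ell$ at some time and at least $\ell'$ at a later time. The first estimate says that $u$ rarely makes a long upcrossing along a process of bounded density.

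\begin{lemma}[Upcrossings]\label{lem:cross}
Let $\dd Y_r=b_r\,\dd r+\dd W_r$ on $[s,t]\subset[0,T]$, and suppose that every $Y_r$ has a density bounded by $K$. Let $\epsilon\in(0,1)$ and
\[
\epsilon^{-2}\Big(2+\E\int_s^t\big[|b_r|^2+N\big(\beta(K/\epsilon)+1+|Y_r|^2\big)\big]\dd r\Big)\le L<\infty .
\]
For every bounded pair and every $\ell\in\R$, the probability that $r\mapsto u(r,Y_r)$ upcrosses $[\ell,\ell+L]$ is at most $6\epsilon$.
\end{lemma}

A Moser iteration turns this bound in measure into a pointwise bound.

\begin{proposition}[Harnack inequality]\label{prop:harnack}
Let $0<s_0<s_1<T$. There is $C\ge1$, depending only on $d,N,T,s_0,s_1$, with the following property. If a bounded pair satisfies $u(s_0,\cdot)\le\ell_0$ on a subset of $B_1$ of measure at least $|B_1|/4$, then
\[
u(t,x)\le\ell_0+C\Big(1+|x|^2+\log\frac1r+\beta(Cr^{-d})+\frac{r^2}{T-t}\Big)
\]
for all $t\in[s_1,T)$, $x\in\R^d$ and $r\in(0,1]$. The same statement holds for $(t,x)\mapsto z(T-t,x)$.
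\end{proposition}

\begin{proposition}[Compactness]\label{prop:compact}
Let $(\varphi^n,\psi^n)$ be bounded pairs whose path measures $\PP_n$ converge weakly to a probability $\PP$. Let $\nu_n$ be a median of $u^n(T/2,\cdot)$ on $B_1$. Along a subsequence, $(e^{-\nu_n}\varphi^n,e^{\nu_n}\psi^n)$ converges in $C^{1,2}_{\rm loc}((0,T)\times\R^d)$ to a pair $(\varphi,\psi)$, and $(\varphi,\psi,\PP)$ is a classical bridge.
\end{proposition}

\noindent These three statements are proved in Appendices~\ref{app:cross}, \ref{app:harnack} and~\ref{app:compact}.

\section{Truncated form of the nonlinear Sinkhorn system}\label{sec:trunc}

Let $\mu_0,\mu_T$ be probability densities. We keep the equations \eqref{eq:pde} and cap the boundary values at a level $n\ge1$:
\begin{equation}\label{eq:cap}
\psi^n_0=\min\Big\{\frac{\mu_0}{\varphi^n_0},\ n(\mu_0\wedge1)\Big\},\qquad
\varphi^n_T=\min\Big\{\Big(\frac{\mu_T}{\psi^n_T}\Big)^{1/(1+a)},\ n\Big\}.
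\end{equation}
The solutions will be compared with the mixture of Brownian bridges
\[
Q:=\frac{\mu_0(X_0)\,\mu_T(X_T)}{p_T(X_T-X_0)}\,R,
\]
under which $X_0\sim\mu_0$ and $X_T\sim\mu_T$ are independent.

Let $Q_k$ be $Q$ conditioned on the event that $\mu_0(X_0)$, $\mu_T(X_T)$ and $\sup_t|X_t|$ are at most $k$. These events increase to a set of full measure. The law $Q_k$ has a bounded density with respect to $R$, so its marginals are bounded by a constant $K_k$. It also has a bounded density with respect to $\mu_0(X_0)R$, so its drift is square integrable by (S1). Applying Lemma~\ref{lem:cross} to $Q_k$ with $k$ large, we find for every $\epsilon>0$ a number $L_\epsilon$ such that
\begin{equation}\label{eq:Qcross}
Q\big(t\mapsto u(t,X_t)\text{ upcrosses }[\ell,\ell+L]\big)\le\epsilon
\end{equation}
for all bounded pairs, all $\ell\in\R$ and all $L\ge L_\epsilon$. By independence of the endpoints,
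\begin{equation}\label{eq:product}
\mu_0(u_0\le\ell)\;\mu_T(u_T\ge\ell+L)\le\epsilon .
\end{equation}

\begin{proposition}[Truncated system]\label{prop:trunc}
For every $n\ge1$ there is a bounded pair satisfying \eqref{eq:cap}. For any choice of such pairs, $m^n_0\le\mu_0$, the masses $M_n$ tend to $1$, and
\begin{equation}\label{eq:err}
e_n:=\|m^n_0-\mu_0\|_{L^1}+\big\|m^n_T-\mu_T(\varphi^n_T)^{-a}\big\|_{L^1}\longrightarrow0 .
\end{equation}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:trunc}.

\begin{remark}[Convergence of the truncated bridges]
Appendix~\ref{app:main} shows that every subsequence of the path measures $\PP_n$ has a further subsequence converging in total variation to the law of a solution. Under (H2) the whole sequence therefore converges.
\end{remark}

\section{Discussion}

For monotone local couplings satisfying (H1), the nonlinear Sinkhorn system is uniquely solvable for all probability densities, as the linear one is. Existence extends to all probability measures under (H3). This covers empirical laws and laws carried by lower-dimensional sets.

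Several cases remain outside these results. We do not prove uniqueness or optimality for singular marginals, and we do not know whether (H3) is needed in (iv). The coupling $\kappa\log m$ is not covered, because it is unbounded below. We also do not treat the nonlocal couplings and general terminal functionals allowed in the conditional theorem of \cite{GHL}. Finally, the potentials may be unbounded, so the variance of the branching estimator of \cite{GHL} is a separate question.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\step{Setting.}
Steps 1-5 prove (i), Step 6 proves (ii), Step 7 proves (iii), and Steps 8-9 prove (iv). In Steps 1-7, $(\varphi^n,\psi^n)$ are the pairs of Proposition~\ref{prop:trunc} and $U^n_t:=u^n(t,X_t)$. By \eqref{eq:cap}, $\psi^n_0>0$ exactly where $\mu_0>0$, and $\varphi^n_T>0$ exactly where $\mu_T>0$. So $\PP_n$ is equivalent to $Q$.

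\step{Step 1: tightness of the boundary values.}
For $s<t$, \eqref{eq:restr} gives $\E_{\PP_n}[e^{U^n_s-U^n_t}]\le\int m^n_s\le1$. Hence
\begin{equation}\label{eq:mono}
\PP_n(U^n_t\le U^n_s-L)\le e^{-L}.
\end{equation}
By \eqref{eq:cap}, $m^n_T\le\mu_T$ on $\{u^n_T\ge0\}$ and $m^n_T\ge\mu_T$ on $\{u^n_T<0\}$. Using the first fact for $\ell\ge0$, and the second together with $M_n\le1$ for $\ell<0$, we get
\begin{equation}\label{eq:dom}
\PP_n(U^n_T\ge\ell)\le\mu_T(u^n_T\ge\ell)\qquad\text{for all }\ell\in\R .
\end{equation}
Since $\mu_0-m^n_0\ge0$ has mass $1-M_n$, it follows that
\begin{equation}\label{eq:order}
\mu_0(u^n_0\ge\ell+L)\le\mu_T(u^n_T\ge\ell)+e^{-L}+1-M_n .
\end{equation}

Let $\ell_n$ be a median of $u^n_0$ under $\mu_0$. Fix $\epsilon<1/8$. Take $L\ge L_\epsilon$ with $e^{-L}\le\epsilon$, and $n$ so large that $1-M_n\le\epsilon$. By \eqref{eq:product} and then \eqref{eq:order},
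\[
\mu_T(u^n_T\ge\ell_n+L)\le2\epsilon,\qquad\mu_0(u^n_0\ge\ell_n+2L)\le4\epsilon .
\]
Also $\mu_T(u^n_T\ge\ell_n-L)\ge1/4$ by \eqref{eq:order}. The same two inequalities then give
\[
\mu_0(u^n_0\le\ell_n-2L)\le4\epsilon,\qquad\mu_T(u^n_T\ge\ell_n-3L)\ge1-6\epsilon .
\]
Thus $u^n_i-\ell_n$ is tight under $\mu_i$ for $i\in\{0,T\}$. By $m^n_0\le\mu_0$, \eqref{eq:dom} and \eqref{eq:mono}, $U^n_t-\ell_n$ is tight under $\PP_n$ for each $t\in[0,T]$.

Suppose $a>0$. Choose $L'$ such that, for large $n$, the set $S_n:=\{|u^n_T-\ell_n|\le L'\}$ has measure at least $1/2$ under both $\mu_T$ and $m^n_T$. By \eqref{eq:err}, $\int_{S_n}m^n_T=\int_{S_n}e^{-au^n_T}\mu_T+o(1)$, which forces $(\ell_n)$ to be bounded. If $a=0$, we rescale the pairs by $k=e^{-\ell_n}$, which changes neither $\PP_n$ nor \eqref{eq:err}. In both cases the tightness statements now hold with $0$ in place of $\ell_n$.

If $|U^n_0|,|U^n_T|\le\ell$ and $\sup_t|U^n_t|>\ell+L$, then $U^n$ upcrosses $[\ell,\ell+L]$ or $[-\ell-L,-\ell]$. So \eqref{eq:Qcross} shows that
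\begin{equation}\label{eq:suptight}
\sup_{0\le t\le T}|U^n_t|\quad\text{is tight under }Q .
\end{equation}
Finally, \eqref{eq:err} and the tightness of $u^n_T$ imply
\begin{equation}\label{eq:logs}
u^n_0+z^n_0\to\log\mu_0\ \text{ in $\mu_0$-measure},\qquad
(1+a)u^n_T+z^n_T\to\log\mu_T\ \text{ in $\mu_T$-measure}.
\end{equation}

\step{Step 2: the limit in the interior.}
The density of $\PP_n$ with respect to $Q$ is
\[
Z_n=\frac{m^n_0(X_0)}{\mu_0(X_0)}\,e^{U^n_T-U^n_0-A^n_{0,T}}\,\Xi,\qquad
\Xi:=\frac{p_T(X_T-X_0)}{\mu_T(X_T)},\qquad\E_Q[\Xi]\le1 .
\]
For every event $S$ we have $\E_Q[Z_n1_S]\le e^L\,\E_Q[\Xi1_S]+\PP_n(U^n_T-U^n_0>L)$. By Step 1, $(Z_n)$ is uniformly integrable. In particular $(\PP_n)$ is tight, and Proposition~\ref{prop:compact} applies along a subsequence.

Both $U^n_{T/2}$ and $U^n_{T/2}-\nu_n$ are tight under $\PP_n$, so $(\nu_n)$ is bounded. Along a further subsequence, fixed from now on, $(\varphi^n,\psi^n)\to(\varphi,\psi)$ in $C^{1,2}_{\rm loc}$ and $\PP_n\to\PP$ weakly, where $(\varphi,\psi,\PP)$ is a classical bridge.

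\step{Step 3: convergence of the running cost.}
Take $\chi=\tanh(\cdot/4)$, which is a $\frac12$-truncation. By \eqref{eq:energy}, for $\Lambda>0$,
\[
\E_{Q_k}\int_0^T\chi'(U^n_t)\,\big(V^n1_{\{m^n>\Lambda\}}\big)(t,X_t)\,\dd t\le\frac{K_k}\Lambda\iint\chi'(u^n)V^nm^n\le\frac{2K_k}\Lambda .
\]
Put $\xi_{n,\Lambda}:=\int_0^T(V^n1_{\{m^n>\Lambda\}})(t,X_t)\,\dd t$. In view of \eqref{eq:suptight}, $\xi_{n,\Lambda}\to0$ in $Q$-probability as $\Lambda\to\infty$, uniformly in $n$. The corresponding quantity $\xi_\Lambda$ for the limit satisfies $\xi_\Lambda\le\liminf_n\xi_{n,\Lambda}$ by Fatou's lemma. So $\xi_\Lambda\to0$ in $Q$-probability as well.

With $B:=N(\beta(\Lambda)+1+\sup_t|X_t|^2)$,
\[
\int_0^T|V^n-V|(t,X_t)\,\dd t\le\int_0^T|V^n\wedge B-V\wedge B|(t,X_t)\,\dd t+\xi_{n,\Lambda}+\xi_\Lambda .
\]
The first term on the right tends to $0$ on every path. Also $A_{0,T}\le TB+\xi_\Lambda$. We conclude that
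\begin{equation}\label{eq:Aconv}
A_{0,T}<\infty\quad Q\text{-a.s.},\qquad\int_0^T|V^n-V|(t,X_t)\,\dd t\to0\quad\text{in $Q$-probability}.
\end{equation}

\step{Step 4: convergence of the boundary values.}
Let $\tau=T/2$. For $\rho>0$ set
\begin{align*}
\varphi^{n,\rho}_0(x)&:=\E_R\big[e^{-A^n_{0,\tau}}\varphi^n_\tau(X_\tau)1_{\{|X_\tau|\le\rho\}}\,\big|\,X_0=x\big],\\
\psi^{n,\rho}_T(x)&:=\E_R\big[e^{-A^n_{\tau,T}}\psi^n_\tau(X_\tau)1_{\{|X_\tau|\le\rho\}}\,\big|\,X_T=x\big].
\end{align*}
The law $Q$ is equivalent to $\mu_0(X_0)R$ on $\sigma(X_t:t\le\tau)$, and to $\mu_T(X_T)R$ on $\sigma(X_t:t\ge\tau)$. By \eqref{eq:Aconv} and bounded convergence, these two functions converge as $n\to\infty$ to positive finite limits, in $\mu_0$-measure and $\mu_T$-measure respectively. Moreover
\[
\int\Big(1-\frac{\varphi^{n,\rho}_0}{\varphi^n_0}\Big)m^n_0=\int\Big(1-\frac{\psi^{n,\rho}_T}{\psi^n_T}\Big)m^n_T=\PP_n(|X_\tau|>\rho).
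\]
The integrands are nonnegative, and the right side tends to $0$ as $\rho\to\infty$, uniformly in $n$. By Step 1, $\log(m^n_i/\mu_i)$ is tight under $\mu_i$. Hence the two ratios tend to $1$ in $\mu_0$-measure and $\mu_T$-measure respectively, uniformly in $n$.

It follows that $u^n_0$ is Cauchy in $\mu_0$-measure and $z^n_T$ is Cauchy in $\mu_T$-measure. By \eqref{eq:logs}, for $i\in\{0,T\}$ both $u^n_i$ and $z^n_i$ converge in $\mu_i$-measure to finite limits $u_i$ and $z_i$. Put $\varphi_i=e^{u_i}$ and $\psi_i=e^{z_i}$ on $\{\mu_i>0\}$, and extend them by $0$.

Now $Z_n$ converges in $Q$-probability, hence in $L^1(Q)$. So $\PP_n\to\PP$ in total variation, and \eqref{eq:factor} holds. The end marginals of $\PP$ are $m_i=\lim_nm^n_i=\varphi_i\psi_i$, and they satisfy \eqref{eq:sink} by \eqref{eq:logs}. By (S2), $m\in C([0,T];L^1)$.

\step{Step 5: traces.}
Let $D_t$ be the density of $\PP$ with respect to $\mu_0(X_0)R$ on $\sigma(X_s:s\le t)$. It is a martingale of a Brownian filtration, so it is continuous in probability on $[0,T]$. The corresponding density of $\PP_n$ is given by \eqref{eq:restr} and converges to $D_t$ in $L^1$. Since $Q\ll\mu_0(X_0)R$, Steps 2-4 give, for every $t\in[0,T]$,
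\[
D_t=e^{-A_{0,t}}\,\varphi_t(X_t)/\varphi_0(X_0)\qquad Q\text{-a.s.}
\]
Hence $\varphi_t(X_t)\to\varphi_i(X_i)$ in $Q$-probability as $t\to i\in\{0,T\}$. By (S2), also $\varphi_i(X_t)\to\varphi_i(X_i)$ in $Q$-probability, and the law of $X_t$ under $Q$ tends to $\mu_i$ in total variation. Therefore $\varphi_t\to\varphi_i$ in $\mu_i$-measure. The same argument in reversed time, with reference measure $\mu_T(X_T)R$, applies to $\psi$. This proves (i).

\step{Step 6: uniqueness.}
Assume (H2), and let $(\hat\varphi,\hat\psi,\hat\PP)$ be any classical bridge solving \eqref{eq:sink}. We compare it with the truncated solutions, for which
\begin{equation}\label{eq:Vm}
\iint V^nm^n=\E_R\big[\psi^n_0(X_0)\,A^n_{0,T}e^{-A^n_{0,T}}\,\varphi^n_T(X_T)\big]\le\|\psi^n_0\|_{L^1}\|\varphi^n_T\|_\infty<\infty .
\end{equation}
Let $w:=\hat u-u^n$ and $\chi=\tanh(\cdot/4)$. By \eqref{eq:mfg}, the drift of $w(t,X_t)$ is $\hat V-V^n+\frac12|\nabla w|^2$ under $\hat\PP$ and $\hat V-V^n-\frac12|\nabla w|^2$ under $\PP_n/M_n$. So the drift of $\chi(w(t,X_t))$ is
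\[
\ge\chi'(w)\big(\hat V-V^n+\tfrac14|\nabla w|^2\big)\ \text{ under }\hat\PP,\qquad
\le\chi'(w)\big(\hat V-V^n\big)\ \text{ under }\PP_n/M_n .
\]

By (H2), $V^n>\hat V$ implies $m^n>\hat m$. Hence $(V^n-\hat V)^+\hat m\le V^nm^n$, which is integrable. Thus (S4) applies under $\hat\PP$ on any $[s,t]\subset(0,T)$, and it shows that $\chi'(w)(\hat V-V^n)^+\hat m$ is integrable there. Again by (H2), this function dominates $\chi'(w)(\hat V-V^n)^+m^n$, so (S4) also applies under $\PP_n/M_n$. Subtracting the two resulting inequalities gives
\[
\int_s^t\!\!\int\chi'(w)\Big[(\hat V-V^n)(\hat m-m^n)+\tfrac14|\nabla w|^2\hat m\Big]\le\mathcal E(t)-\mathcal E(s),
\]
where $\mathcal E(t):=\int\chi(w_t)(\hat m_t-m^n_t)$. The first term in the bracket is nonnegative.

Since $|\chi|\le1$ and $m^n\in C([0,T];L^1)$, we have $\limsup_{s\to0}|\mathcal E(s)|\le e_n$. If $a=0$, likewise $\limsup_{t\to T}|\mathcal E(t)|\le e_n$. If $a>0$, then $w_t\to w_T$ in $\mu_T$-measure, and
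\[
\lim_{t\to T}\mathcal E(t)\le\int\chi(\hat u_T-u^n_T)\big(e^{-a\hat u_T}-e^{-au^n_T}\big)\mu_T+e_n\le e_n,
\]
because $\chi$ is odd and increasing. In all cases $\iint\chi'(w)|\nabla w|^2\hat m\le8e_n$.

Letting $n\to\infty$, Fatou's lemma gives $\nabla\hat u=\nabla u$. By (S3), $\hat\PP=\PP$, so $\hat m=m$ and $\hat V=V$. Then \eqref{eq:mfg} gives $\partial_t(\hat u-u)=0$, so $\hat\varphi=k\varphi$ and $\hat\psi=\psi/k$. If $a>0$, the terminal condition forces $k=1$. This proves (ii).

\step{Step 7: optimality.}
Assume (H2) and let $J(\alpha)<\infty$. Then $m^\alpha_T\ll\mu_T$, and the law of $X^\alpha$ is absolutely continuous with respect to $R$ by (S1). The function $\Phi$ is nonnegative and convex in $s$, so
\begin{equation}\label{eq:convex}
V^nm^\alpha\le V^nm^n+\Phi(m^\alpha)-\Phi(m^n),
\end{equation}
where we omit the arguments $(t,x)$. By \eqref{eq:Vm}, $V^nm^\alpha$ is integrable.

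Take $\chi=L\tanh(\cdot/L)$ with $L\ge4$. It is an $\varepsilon$-truncation for $\varepsilon=2/L$. Integrate \eqref{eq:drift} along $X^\alpha$ using (S4), add \eqref{eq:energy}, and use \eqref{eq:convex} and $\chi'\le1$. This gives
\begin{multline*}
\iint\chi'(u^n)\Big(\Phi(m^n)+\frac{1-\varepsilon}2|\nabla u^n|^2m^n\Big)
+\E\int_0^T\Big[\chi'(u^n)\frac{|\alpha_t-(1-\varepsilon)\nabla u^n|^2}{2(1-\varepsilon)}\Big](t,X^\alpha_t)\,\dd t\\
\le\iint\Phi(m^\alpha)+\E\int_0^T\frac{|\alpha_t|^2}{2(1-\varepsilon)}\,\dd t+\int\chi(u^n_T)(m^n_T-m^\alpha_T)+Le_n .
\end{multline*}
Let $n\to\infty$, using Fatou's lemma on the left and Step 4 on the right. The same inequality holds for $(u,m)$, without the term $Le_n$.

If $\lambda=\infty$, the terminal term vanishes. If $\lambda<\infty$, then $u_T=-\lambda\log(m_T/\mu_T)$. Put $\Psi(s):=s\log s-s+1\ge0$, and write $\chi(u_T)=\vartheta_Lu_T$ with $0<\vartheta_L\le1$ and $\vartheta_L\to1$ as $L\to\infty$. By convexity of $\Psi$,
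\[
\int\chi(u_T)(m_T-m^\alpha_T)\le\lambda\,\mathrm{KL}(m^\alpha_T\,\|\,\mu_T)-\lambda\int\vartheta_L\,\Psi(m_T/\mu_T)\,\mu_T .
\]
Move the last term to the left and let $L\to\infty$. Fatou's lemma yields
\[
\iint\Big(\Phi(m)+\tfrac12|\nabla u|^2m\Big)+\lambda\,\mathrm{KL}(m_T\,\|\,\mu_T)+\tfrac12\,\E\int_0^T|\alpha_t-\nabla u(t,X^\alpha_t)|^2\,\dd t\le J(\alpha).
\]
In particular $\iint|\nabla u|^2m<\infty$. So \eqref{eq:sde} holds on all of $[0,T]$, $\alpha^*$ is a control, and the last display is \eqref{eq:gap}. If $\alpha$ is optimal, then $X^\alpha$ solves \eqref{eq:sde}, and its law is $\PP$ by (S2) and (S3). This proves (iii).

\step{Step 8: singular marginals, bounds near the end times.}
Assume (H3), and let $\mu_0,\mu_T$ be probability measures. Apply Proposition~\ref{prop:trunc}, with $a=0$, to the densities $\mu_i*p_{1/n}$, with a cap so high that the error \eqref{eq:err} is at most $1/n$. This gives bounded pairs, again denoted $(\varphi^n,\psi^n)$, with $M_n\to1$ and $m^n_i\to\mu_i$ weakly. By Proposition~\ref{prop:compact}, it suffices to prove that $(\PP_n)$ is tight on $\Omega$.

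Rescale so that $0$ is a median of $u^n(T/2,\cdot)$ on $B_1$. The set $\{m^n_{T/2}>4/|B_1|\}$ has measure at most $|B_1|/4$. So $z^n(T/2,\cdot)\le\log(4/|B_1|)$ on at least a quarter of $B_1$. Proposition~\ref{prop:harnack} therefore applies to both potentials, with $s_0=T/2$ and $s_1=3T/4$. Let $C$ be its constant.

For $j\ge2$, put $t_j:=2^{-j}T$. Let $r_j$ be the smallest $r\in[2^{-j/4},1]$ with $\beta(Cr^{-d})\le\beta(C)+2^{j/2}$. Then
\[
r_j\le2^{-j/4}+\big|\{r\in(0,1):\beta(Cr^{-d})>2^{j/2}\}\big| .
\]
The sum over $j$ of the last term is at most $2\int_0^1\log_2(1+\beta(Cr^{-d}))\,\dd r$. So $\sum_jr_j<\infty$ by (H3). Put $\gamma_j:=2^jr_j^2\ge2^{j/2}$. Proposition~\ref{prop:harnack} with $r=r_j$ gives
\begin{equation}\label{eq:endbound}
\max\big\{z^n(t_j,x),\,u^n(T-t_j,x)\big\}\le C_2\big(|x|^2+\gamma_j\big),
\end{equation}
with $C_2$ independent of $n$, $j$ and $x$.

\step{Step 9: singular marginals, tightness.}
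Let $D:=\sqrt{2dT(C_2+1)}$. For $j\ge3$ define
\[
G_j:=\Big\{\sup_{t_j\le t\le t_{j-1}}|X_t-X_{t_j}|>Dr_j\Big\},\qquad
G'_j:=\Big\{\sup_{t_j\le t\le t_{j-1}}|X_{T-t}-X_{T-t_j}|>Dr_j\Big\},
\]
and let $G_2=G_2'=\Omega$. For Brownian motion and $j\ge3$, each of these events has probability at most $2d\exp(-D^2r_j^2/(2dt_j))=2d\,e^{-(C_2+1)\gamma_j}$.

Let $\mathsf j$ be the largest $j$ for which $G_j$ occurs, and $\mathsf k$ the largest $k$ for which $G'_k$ occurs. Both are finite $\PP_n$-a.e., by the Borel-Cantelli lemma and $\PP_n\ll R$. For $\rho>0$ set
\[
E_{j,k}:=\{|X_0|\le\rho,\ |X_T|\le\rho,\ \mathsf j\le j,\ \mathsf k\le k\},\qquad\rho':=\rho+D\sum_ir_i .
\]
On $E_{j,k}$ we have $|X_{t_j}|\le\rho'$ and $|X_{T-t_k}|\le\rho'$. Let $S$ be an event determined by the path on $[t_j,T-t_k]$. By \eqref{eq:restr}, \eqref{eq:endbound} and $V^n\ge0$,
\begin{equation}\label{eq:domination}
\PP_n(S\cap E_{j,k})\le e^{C_2(2\rho'^2+\gamma_j+\gamma_k)}\,R\big(S\cap\{|X_{t_j}|\le\rho'\}\big).
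\end{equation}
Take $S=G_j\cap G'_k$. The two events depend on increments over disjoint intervals, so
\[
\PP_n\big(|X_0|\le\rho,\ |X_T|\le\rho,\ \mathsf j=j,\ \mathsf k=k\big)\le C_\rho\,e^{-\gamma_j-\gamma_k}.
\]
This bound is summable in $(j,k)$ and independent of $n$.

Given $\epsilon>0$, we can thus choose $\rho$, and then $j_0$, such that $\PP_n(E_{j,j}^c)\le\epsilon$ for all $n$ and all $j\ge j_0$. On $E_{j,j}$ the oscillation of the path on each of $[0,t_j]$ and $[T-t_j,T]$ is at most $2D\sum_{i>j}r_i$, which tends to $0$ as $j\to\infty$. For fixed $j$, \eqref{eq:domination} dominates the law of the middle part of the path on $E_{j,j}$ by one finite measure. The modulus of continuity criterion now shows that $(\PP_n)$ is tight. Any weak limit has end marginals $\mu_0$ and $\mu_T$, which proves (iv). \qed

\section{Proof of Lemma \ref{lem:cross}}\label{app:cross}

Let
\[
\chi(v):=\Big(1+\exp\Big(-\frac{v-\ell-L}{\epsilon L}\Big)\Big)^{-1}.
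\]
Since $\epsilon L\ge2$, this is a $\frac12$-truncation. It satisfies $0\le\chi\le1$, $\chi'\le1/(\epsilon L)$, $\chi(\ell)\le e^{-1/\epsilon}\le\epsilon$ and $\chi(\ell+L)=\frac12$.

Where $m>K/\epsilon$, the density of $Y_r$ is at most $\epsilon m$. Elsewhere $V\le N(\beta(K/\epsilon)+1+|x|^2)$. By \eqref{eq:energy} and the choice of $L$,
\[
\E\int_s^t\big[\chi'(u)(V+|b_r|^2)\big](r,Y_r)\,\dd r\le\epsilon\iint\chi'(u)Vm+\epsilon\le2\epsilon .
\]

By (S1), the process $Z_r:=\chi(u(r,Y_r))$ is continuous on $[s,t]$. Let $\tau_1$ be the first time that $u(r,Y_r)\le\ell$, and $\tau_2$ the first later time that $u(r,Y_r)\ge\ell+L$, both capped at $t$. By \eqref{eq:drift} and (S4), $\E[Z_{\tau_2}-Z_{\tau_1}]\le2\epsilon$. On $\{\tau_1<t\}$ we have $Z_{\tau_1}\le\epsilon$, and otherwise $\tau_1=\tau_2$. Hence $\E[Z_{\tau_2}1_{\{\tau_1<t\}}]\le3\epsilon$. An upcrossing implies $\tau_1<t$ and $Z_{\tau_2}\ge\frac12$, so it has probability at most $6\epsilon$. \qed

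\section{Proof of Proposition \ref{prop:harnack}}\label{app:harnack}

We first prove a local estimate whose constants do not depend on $\beta$.

\begin{lemma}\label{lem:local}
There are $\delta\in(0,1)$ and $\ell_*\ge4$, depending only on $d$ and $N$, with the following property. Let $r\in(0,1]$ and $\ell\ge\max\{\ell_*,\,1+|x_0|^2,\,\beta(r^{-d})\}$, and suppose that
\[
\mathcal C:=[t_0-r^2/\ell,\ t_0+r^2/\ell]\times\overline B_r(x_0)\subset(0,T)\times\R^d .
\]
If a bounded pair satisfies $u\le\ell$ on $\mathcal C$ and $|\{u>\ell/16\}\cap\mathcal C|\le\delta|\mathcal C|$, then $u(t_0,x_0)\le3\ell/16$.
\end{lemma}

\begin{proof}
In this proof, $C$ depends only on $d$ and $N$.

\step{Step 1: rescaling and test functions.}
Use the variables $t=t_0+r^2s/\ell$ and $x=x_0+ry$. Put $\tilde u:=u/\ell$, $\tilde V:=r^2V/\ell^2$ and $\mathcal H:=\partial_s+\frac1{2\ell}\Delta_y$. On $[-1,1]\times\overline B_1$ we have $\tilde u\le1$, and \eqref{eq:mfg} gives
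\begin{equation}\label{eq:scaled}
\mathcal H\tilde u+\tfrac12|\nabla\tilde u|^2=\tilde V,\qquad
\partial_sm+\nabla\cdot(m\nabla\tilde u)=\tfrac1{2\ell}\Delta m,\qquad
\int m\,\dd y\le r^{-d}.
\end{equation}
Fix a smooth $\eta$ with values in $[0,1]$, compactly supported in the open unit ball of $\R^{1+d}$, and equal to $1$ on the ball of radius $\frac12$. Let $\theta:=d/(d+1)$. For $1\le q\le\theta\ell$, set
\[
\zeta:=4(s^2+|y|^2),\qquad w:=\tilde u-\zeta,\qquad G:=\eta^2e^{qw}.
\]
For any $q\ge1$, write $I_q:=1+\iint\eta^2e^{qw}$. A direct computation gives
\begin{align*}
\mathcal HG&=qG\Big(\tilde V-\tfrac12|\nabla\tilde u|^2-\mathcal H\zeta+\tfrac q{2\ell}|\nabla w|^2\Big)+e^{qw}\Big(\mathcal H\eta^2+\tfrac q\ell\nabla\eta^2\cdot\nabla w\Big),\\
\nabla\tilde u\cdot\nabla G&=qG\,\nabla\tilde u\cdot\nabla w+e^{qw}\,\nabla\tilde u\cdot\nabla\eta^2 .
\end{align*}
Where a derivative of $\eta$ is nonzero, $\zeta\ge1$ and so $w\le0$. The terms containing such derivatives are therefore bounded by $C(1+G^{1/2}|\nabla w|)$. Moreover
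\begin{align*}
-\tfrac12|\nabla\tilde u|^2+\nabla\tilde u\cdot\nabla w&=\tfrac12|\nabla w|^2-\tfrac12|\nabla\zeta|^2,\\
-\tfrac12|\nabla\tilde u|^2+\tfrac q{2\ell}|\nabla w|^2&\le-\tfrac{1-\theta}4|\nabla w|^2+C .
\end{align*}
Young's inequality now yields the pointwise bounds
\begin{align}
\mathcal HG+\nabla\tilde u\cdot\nabla G&\ge qG(\tilde V-C)-C,\label{eq:lower}\\
\mathcal HG&\le qG\Big(\tilde V+C-\tfrac{1-\theta}8|\nabla w|^2\Big)+C.\label{eq:upper}
\end{align}

\step{Step 2: the coupling is bounded on average.}
By the equation for $m$, $\iint m(\mathcal HG+\nabla\tilde u\cdot\nabla G)=0$. With \eqref{eq:lower} and the mass bound in \eqref{eq:scaled}, this gives
\begin{equation}\label{eq:mGV}
\iint mG\tilde V\le C_0\iint mG+C_0r^{-d},\qquad C_0=C_0(d)\ge1 .
\end{equation}
Let $K:=\sup\{\sigma\ge0:\beta(\sigma)\le2C_0\ell^2/r^2\}$. Since $\beta(r^{-d})\le\ell$, we have $r^{-d}\le K\le\infty$. On $\mathcal C$ we have $1+|x|^2\le3\ell$, so \eqref{eq:env} gives
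\[
\tilde V\ge2C_0\ \text{ where }m>K,\qquad\tilde V\le N(2C_0+3)\ \text{ where }m\le K .
\]
Suppose $K<\infty$. The first bound gives $m\le K+m\tilde V/(2C_0)$. Inserting this in \eqref{eq:mGV} and absorbing, we get $\iint mG\tilde V\le2C_0KI_q$. The second bound gives $\tilde V\le N(2C_0+3)+m\tilde V/K$. The factor $K$ cancels, and
\begin{equation}\label{eq:GV}
\iint G\tilde V\le CI_q .
\end{equation}
If $K=\infty$, \eqref{eq:GV} is immediate from the second bound.

\step{Step 3: a reverse H\"older inequality.}
Integrate \eqref{eq:upper} over $(-1,s)\times B_1$ and use \eqref{eq:GV}:
\[
\sup_s\int G\,\dd y+q\iint G|\nabla w|^2\le CqI_q .
\]
Since $|\nabla G|\le qG|\nabla w|+C$, we also have $\iint|\nabla G|\le CqI_q$. The H\"older and Sobolev inequalities in $y$ give
\[
\iint G^{1+1/d}\le C\Big(\sup_s\int G\,\dd y\Big)^{1/d}\iint|\nabla G|\le(CqI_q)^{1+1/d}.
\]
Now $1+1/d=1/\theta$, and $\eta^2e^{qw/\theta}\le G^{1/\theta}+1$ because $w\le0$ where $\eta\ne1$. Hence
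\begin{equation}\label{eq:moser}
I_{q/\theta}\le(CqI_q)^{1/\theta}\qquad\text{for }1\le q\le\theta\ell .
\end{equation}

\step{Step 4: iteration.}
Let $q_*\ge1$ be chosen below. Put $\delta:=e^{-2q_*}$ and require $\ell_*\ge2q_*$. Let $q_j:=\theta^j\ell$, and let $j_*$ be the largest index with $q_{j_*}\ge q_*$. Since $\theta\ge\frac12$, we have $j_*\ge1$ and $q_{j_*}\le2q_*$.

We know that $w\le1$, and that $w\le1/16$ outside a set of measure at most $C\delta$. Thus $I_{q_{j_*}}\le Ce^{q_{j_*}/16}$. Apply \eqref{eq:moser} with $q=q_{j_*},\dots,q_1$ to get
\[
\frac{\log I_\ell}\ell\le\frac{\log I_{q_{j_*}}}{q_{j_*}}+\sum_{j=1}^{j_*}\frac{\log(Cq_j)}{q_j}\le\frac1{16}+Cq_*^{-1/2}.
\]
Fix $q_*=q_*(d,N)$ so that the right side is at most $1/8$.

Finally, $\mathcal He^{\ell\tilde u}=\ell\tilde Ve^{\ell\tilde u}\ge0$. On $[0,1/\ell]\times B_{1/\ell}$ we have $\eta=1$ and $\ell\zeta\le2$. The mean value inequality in (S5), in the variables $(\ell s,\ell y)$, gives $e^{\ell\tilde u(0,0)}\le C\ell^{d+1}I_\ell$. So
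\[
\tilde u(0,0)\le\frac18+\frac{\log(C\ell^{d+1})}\ell\le\frac3{16},
\]
provided $\ell_*$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:harnack}]
By rescaling we may take $\ell_0=0$. Let $S:=\{x\in B_1:u(s_0,x)\le0\}$ and $s':=(s_0+s_1)/2$. Let $\delta,\ell_*$ be as in Lemma~\ref{lem:local}. Constants now depend only on $d,N,T,s_0,s_1$.

\step{Step 1: a bound in measure.}
Let $t\in[s',T)$, $x\in\R^d$, $r\in(0,1]$, and let $D\subset B_r(x)$ be any Borel set with $|D|>\delta|B_r|$. Let $Y$ be a Brownian bridge on $[s_0,t]$ from a uniform point of $S$ to an independent uniform point of $D$.

At each time, $Y$ is a convex combination of its endpoints plus an independent Gaussian. One of the two weights is at least $\frac12$, so the density of $Y$ is at most $2^d\max\{|S|^{-1},|D|^{-1}\}\le Cr^{-d}$. The relative entropy of $Y$ with respect to Brownian motion started uniformly on $S$ is
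\[
-\log|D|-\E\log p_{t-s_0}(Y_t-Y_{s_0})\le C\big(1+|x|^2+\log\tfrac1r\big).
\]
By (S1), Lemma~\ref{lem:cross} applies with $\epsilon=1/7$ and $L=C_1\Gamma(x)$, where
\[
\Gamma(x):=1+|x|^2+\log\tfrac1r+\beta(C_1r^{-d})
\]
and $C_1\ge1$ does not depend on $t,x,r,D$. So an upcrossing of $[0,L]$ has probability less than one, and $u(t,\cdot)\ge L$ cannot hold on all of $D$. We have shown that
\begin{equation}\label{eq:measure}
\big|\{y\in B_r(x):u(t,y)\ge C_1\Gamma(x)\}\big|\le\delta|B_r|\qquad\text{for all }t\in[s',T),\ x\in\R^d .
\end{equation}

\step{Step 2: choice of a maximum point.}
On $(s',T)\times\R^d$ define
\[
\tau(t):=\min\{t-s',\,T-t\},\qquad\omega(t,x):=\Gamma(x)+\frac{r^2}{\tau(t)},\qquad H:=\sup\frac u\omega .
\]
Suppose $H\ge\max\{\ell_*,4C_1\}$. Since $u$ is bounded above and $\omega\to\infty$ outside compact sets, the supremum is attained at some $(t_0,x_0)$. Put $\ell:=4u(t_0,x_0)=4H\omega(t_0,x_0)$. Then $\ell$ satisfies the lower bound required in Lemma~\ref{lem:local}, and $r^2/\ell\le\tau(t_0)/4$.

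On the cylinder $\mathcal C$ of that lemma, $\tau\ge\frac34\tau(t_0)$ and $1+|x|^2\le3(1+|x_0|^2)$. Hence $u\le H\omega\le3H\omega(t_0,x_0)\le\ell$ on $\mathcal C$. Also $\ell/16\ge C_1\Gamma(x_0)$, so \eqref{eq:measure} gives $|\{u>\ell/16\}\cap\mathcal C|\le\delta|\mathcal C|$. The lemma yields $\ell/4=u(t_0,x_0)\le3\ell/16$, a contradiction.

Therefore $u\le\max\{\ell_*,4C_1\}\,\omega$. For $t\ge s_1$ we have $r^2/\tau(t)\le r^2/(T-t)+C$, which gives the stated bound. The bound for $z$ follows by time reversal.
\end{proof}

\section{Proof of Proposition \ref{prop:compact}}\label{app:compact}

Let $\nu_n(t)$ be a median of $u^n(t,\cdot)$ on $B_1$, with $\nu_n(T/2)=\nu_n$. Since $\int m^n_t\le1$, we have $m^n_t\le4/|B_1|$ outside a set of measure at most $|B_1|/4$. So $z^n(t,\cdot)\le\log(4/|B_1|)-\nu_n(t)$ on at least a quarter of $B_1$. Proposition~\ref{prop:harnack} with $r=1$ gives, for $0<s<t<T$ and $\rho>0$,
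\begin{equation}\label{eq:twosided}
\sup_{B_\rho}u^n_t\le\nu_n(s)+C,\qquad\sup_{B_\rho}z^n_s\le-\nu_n(t)+C,
\end{equation}
with $C$ independent of $n$. The first bound is uniform for $t$ in compact subsets of $(s,T)$. The second is uniform for $s$ in compact subsets of $(0,t)$.

Fix $t_1,t_2\in(0,T)$, and choose $0<s<\min\{t_1,t_2\}$ and $\max\{t_1,t_2\}<t<T$. By weak convergence there is $\rho$ such that $\PP_n(X_s\in B_\rho,\,X_t\in B_\rho)\ge\frac12$ for large $n$. By \eqref{eq:restr} and \eqref{eq:twosided},
\[
\tfrac12\le|B_\rho|\,\sup_{B_\rho}\psi^n_s\,\sup_{B_\rho}\varphi^n_t\le Ce^{\nu_n(t_1)-\nu_n(t_2)}.
\]
Exchanging $t_1$ and $t_2$, we see that $\nu_n(t_1)-\nu_n(t_2)$ is bounded in $n$.

Rescale so that $\nu_n(T/2)=0$. Then \eqref{eq:twosided} bounds $\varphi^n$ and $\psi^n$, and hence $V^n$, on compact subsets of $(0,T)\times\R^d$. By (S5) the potentials are locally uniformly H\"older. So is $V^n$, and the Schauder estimates give a subsequence converging in $C^{1,2}_{\rm loc}$ to a nonnegative solution $(\varphi,\psi)$ of \eqref{eq:pde}.

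The product $\varphi_t\psi_t$ is the density of $X_t$ under $\PP$, so neither factor vanishes identically at any time. By the strong maximum principle both are positive. Hence $\nabla u^n\to\nabla u$ locally uniformly. The martingale problem for \eqref{eq:sde}, with test functions in $C_c^\infty$, passes to the limit on compact subintervals of $(0,T)$. \qed

\section{Proof of Proposition \ref{prop:trunc}}\label{app:trunc}

\step{Step 1: existence.}
Let $\mathcal K$ be the set of pairs in $C([0,T)\times\R^d)\times C((0,T]\times\R^d)$ with values in $[0,n]$. It is convex and closed for locally uniform convergence. Given $(\varphi,\psi)\in\mathcal K$, put $V=F(t,x,\varphi\psi)$. Define boundary data by the right sides of \eqref{eq:cap}, with the conventions $0/0=0$ and $\mu/0=\infty$ for $\mu>0$. Let $\mathcal T(\varphi,\psi)$ be given by the right sides of \eqref{eq:fk}, with this $V$ and these data.

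The new pair takes values in $[0,n]$. By \eqref{eq:duhamel} it is locally H\"older, uniformly over $\mathcal K$. So $\mathcal T(\mathcal K)$ is a relatively compact subset of $\mathcal K$.

If a sequence converges in $\mathcal K$, the functions $V$ and the boundary data converge pointwise, with bounds that are uniform on bounded sets. The images then converge pointwise by dominated convergence, and locally uniformly by equicontinuity. Thus $\mathcal T$ is continuous, and the Schauder-Tychonoff theorem provides a fixed point. Its boundary data are positive on $\{\mu_0>0\}$ and $\{\mu_T>0\}$, so $M_n>0$. Also $m^n_0\le\mu_0$, so $M_n\le1$.

\step{Step 2: no loss of mass.}
By \eqref{eq:cap}, $m^n_0=\mu_0$ unless $\varphi^n_0<(\mu_0\vee1)/n$. Hence
\[
1-M_n\le\mu_0\big(u^n_0\le-\tfrac12\log n\big)+\mu_0\big(\mu_0>\sqrt n\big).
\]
On $\{u^n_T<0\}$ the terminal cap is inactive, so $m^n_T=\mu_Te^{-au^n_T}\ge\mu_T$ there. Hence also
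\[
1-M_n\le\mu_T(u^n_T\ge0).
\]
Multiply the two inequalities and apply \eqref{eq:product} with $\ell=-\frac12\log n$ and $L=\frac12\log n$. This gives $(1-M_n)^2\to0$.

It follows that $\|m^n_0-\mu_0\|_{L^1}=1-M_n\to0$. If $a=0$, then $m^n_T\le\mu_T$, and the same identity holds at time $T$. If $a>0$, the difference $\mu_T(\varphi^n_T)^{-a}-m^n_T$ vanishes where $\varphi^n_T<n$ and lies in $[0,n^{-a}\mu_T]$ elsewhere. This proves \eqref{eq:err}. \qed

\section{Standard facts}\label{app:facts}

\begin{itemize}
\item[(S1)] \emph{Entropy and drift} \cite{Follmer,Leonard}. If $\dd Y=b\,\dd t+\dd W$ with $\E\int|b|^2\dd t<\infty$ and the initial law has a density, then the law of $Y$ is absolutely continuous with respect to $R$ on the same time interval. Conversely, a path law with finite relative entropy $H$ with respect to a Brownian motion is the law of a process $\dd Y=b\,\dd t+\dd W$ with $\E\int|b|^2\dd t\le2H$.

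\item[(S2)] \emph{Continuity of marginals.} The marginal densities of a finite measure $ZR$ are continuous from $[0,T]$ to $L^1$. Indeed, the marginal at time $t$ is $x\mapsto\E[Z(x+W_\cdot-W_t)]$. For bounded, continuous, integrable $Z\ge0$ the claim follows from Scheff\'e's lemma, and such $Z$ are dense. By Lusin's theorem, $t\mapsto f(X_t)$ is then continuous in $ZR$-measure for every measurable $f:\R^d\to\R$.

\item[(S3)] \emph{Uniqueness for \eqref{eq:sde}.} The drift is locally Lipschitz in $x$, locally uniformly in $t\in(0,T)$. So on $[s,t]\subset(0,T)$ the law of a solution given $X_s$ is uniquely determined. Consequently, two laws on $\Omega$ solving \eqref{eq:sde} coincide if the total variation distance between their marginals at time $s$ tends to $0$ as $s\to0$.

\item[(S4)] \emph{Dynkin's formula.} Let $Z$ be bounded and continuous on $[s,t]$, and an It\^o process with drift $h$ on compact subintervals of $(s,t)$. If $\E\int_s^th^+$ or $\E\int_s^th^-$ is finite, then both are, and $\E[Z_{\tau_2}-Z_{\tau_1}]=\E\int_{\tau_1}^{\tau_2}h$ for all stopping times $s\le\tau_1\le\tau_2\le t$. This follows by localization and monotone convergence.

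\item[(S5)] \emph{Linear parabolic theory} \cite{Lieberman}. We use the interior H\"older estimate for the heat equation with bounded right side, the interior Schauder estimates, and the strong maximum principle with a locally bounded potential. We also use the mean value inequality: if $f\ge0$ is $C^{1,2}$ and $\partial_tf+\frac12\Delta f\ge0$ on $[0,1]\times\overline B_1$, then $f(0,0)\le C_d\int_0^1\!\int_{B_1}f$.
\end{itemize}

\end{document}
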